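# How Much Does Collaboration Help When Noise Rates Are Unknown: Sharp Rates for Large-Margin Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $k$ data sources that share a linear classifier of margin $\gamma$. Each source has its own feature distribution and flips the two labels at its own unknown rates. The goal is to approach the Bayes error of every source. With $d=\gamma^{-2}$ and constant accuracy, separate learning takes $\tilde O(kd)$ samples, while $\tilde O(d+k)$ suffice under symmetric noise of known rate. We prove that with unknown rates the sample complexity is

$$\tilde\Theta\big(d\sqrt k+k\,d^{2/3}\big).$$

Collaboration therefore saves a factor of $\min\{\sqrt k,d^{1/3}\}$, up to logarithms, and no more. The upper bound is attained by a single classifier, and the lower bound holds even for personalized ones.

The main ingredient is an optimal test for whether a given classifier is correct, using only noisy labels. Distinguishing clean error at most $\alpha$ from constant clean error takes $\tilde\Theta(d^{2/3}+\alpha d)$ samples, with no assumption on the bounded features beyond the margin.

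## 1 Introduction

Data sources that agree on a concept often disagree on everything else. Two hospitals may see different patients and make different labeling mistakes, and neither usually knows how frequent those mistakes are. Multi-distribution learning (MDL) asks how many samples are needed to serve $k$ such sources at once. In the realizable and minimax agnostic settings, the answer scales as $d+k$ for a class of dimension $d$, against $kd$ for separate learning [BHPQ17, HJZ22, ZZC+24, Pen24].

Hanashiro, Shetty and Jaillet [HSJ26] studied MDL with a shared Bayes classifier and bounded label noise. They identified the main difficulty as deciding which sources a candidate classifier already serves. If the Bayes errors are known, this costs $O(1/\epsilon^2)$ samples per source, and the dependence on $d$ and $k$ stays additive. If they are unknown, an error rate of $1/4$ may mean an optimal classifier on a noisy source or a poor classifier on a clean one. For this case they proved a lower bound of $\Omega(k\sqrt d/\epsilon)$ and left the joint dependence on $d$ and $k$ open. Their only upper bound for it is separate learning. It was thus unclear whether collaboration helps at all.

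We determine how much it helps for large-margin classifiers under class-conditional noise.

**Notation.** Let $[k]=\{1,\dots,k\}$ and $\operatorname{err}(f;P)=P(f(X)\ne Y)$. Constants, including those in $\lesssim$ and $O(\cdot)$, may depend on the noise bound $\eta$ only. The symbols $\tilde O,\tilde\Theta$ also hide logarithms of $k,d,1/\epsilon,1/\delta$ and of other accuracy parameters.

### 1.1 Problem Setup

The sources $P_1,\dots,P_k$ are distributions of $(X,Y)$, with $X$ in the unit ball of $\mathbb R^N$ and $Y\in\{\pm1\}$. The dimension $N$ is arbitrary and appears in none of the bounds. There is an unknown $w^*$ with $\|w^*\|\le1$ such that

$$|\langle w^*,X\rangle|\ge\gamma\quad\text{almost surely under every }P_i.$$

We write $f^*(x)=\operatorname{sign}\langle w^*,x\rangle$ and $d=\gamma^{-2}$. Here $d$ plays the role of the VC dimension.

Each source has *class-conditional noise* [DS79, NDRT13]: for unknown rates $\eta_i^+,\eta_i^-\le\eta<1/2$,

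$$P_i\big(Y\ne f^*(X)\mid X=x\big)=\eta_i^{f^*(x)}.$$

Random classification noise (RCN) is the case $\eta_i^+=\eta_i^-$. The Bayes error of source $i$ is $\eta_i^*=\operatorname{err}(f^*;P_i)$.

The learner knows $\gamma$ and $\eta$, and chooses adaptively which source to sample. It must output classifiers satisfying

$$\mathbb P\Big(\max_{i\in[k]}\big\{\operatorname{err}(\hat f_i;P_i)-\eta_i^*\big\}\le\epsilon\Big)\ge1-\delta.\tag{MDL}$$

This is the strictest benchmark in [HSJ26], called MDL-Mass there. The learner is *centralized* if all $\hat f_i$ coincide, and *personalized* if they may differ. The *clean error* $\Delta(f;P)=P(f(X)\ne f^*(X))$ satisfies

$$(1-2\eta)\Delta(f;P_i)\le\operatorname{err}(f;P_i)-\eta_i^*\le\Delta(f;P_i).$$

### 1.2 Overview and Contributions

**Theorem 1.1.** *Fix $\eta\in[1/4,1/2)$.*

1. *A centralized learner solves (MDL) with $\tilde O\big((d\sqrt k+kd^{2/3})/\epsilon^2\big)$ samples.*
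2. *Let $\epsilon,\delta\le0.01$, and let $d$ exceed an absolute constant. For every $k$ and all large enough $N$, every personalized learner needs $\Omega\big(d\sqrt k/\log^2d+kd^{2/3}\big)$ samples. The second term is necessary already under RCN.*

The table compares the bounds at constant accuracy. Those from [HSJ26] are stated there for VC dimension $d$. Their upper bound transfers through Lemma 3.1, and their hard class has margin $\Omega(d^{-1/2})$ by the embedding in Section 4.2.

| Noise on each source | Samples | Reference |
|---|---|---|
| RCN, known rate | $\tilde O(d+k)$ | [HSJ26] |
| Massart | $\tilde O(kd)$ and $\Omega(d+k\sqrt d)$ | [HSJ26] |
| Class-conditional, unknown rates | $\tilde\Theta(d\sqrt k+kd^{2/3})$ | Theorem 1.1 |

To our knowledge, this is the first upper bound that beats separate learning polynomially when the noise rates are unknown and exceed the target accuracy. The lower bound improves on $d+k\sqrt d$ while using a milder noise model.

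**Upper Bound (Section 3).** Learning a mixture of the sources to clean error $\alpha$ takes about $d/\alpha$ samples. Testing the result takes about $d^{2/3}+\alpha d$ samples per source. A more accurate classifier is thus cheaper to certify. The best choice is $\alpha\approx k^{-1/2}$, even though only constant accuracy is requested.

**Tolerant Structured Hypothesis Testing (Section 4).** Given the prediction of a correct classifier, its mistakes are independent of the features. For an incorrect one, they correlate with $\langle w^*,X\rangle$. We measure this correlation after whitening the features with far fewer than $d$ samples. Rare points of large margin can make whitening erase the signal. We show that the labels identify those points well enough to discard them first.

**MDL Lower Bound (Section 5).** The two terms have different causes. For $kd^{2/3}$, one source hides its labels in a direction of very small variance. For $d\sqrt k$, every other source has up to about $d/k$ rare positive points. These barely affect its error, but together they imitate a source that has not been learned at all.

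## 2 Related Work

**Multi-Distribution Learning.** The realizable problem was introduced in [BHPQ17], and we use the weight-doubling scheme of [CZZ18, NZ18]. Collaborative learning under RCN was studied in [BHR21], with tests that use the noise rates. The closest work is [HSJ26]. We take from it the benchmark, the central role of testing, and the idea of hiding one hard source among many. Scott and Zhang [SZ19] combine sources with label-dependent noise to learn a single clean distribution. Limits of adaptation for tasks that share an optimal classifier are proved in [HK22, HX26].

**Distribution Testing.** Testing whether two distributions on $d$ symbols are equal takes $\Theta(d^{2/3})$ samples at constant distance [BFR+00, CDVV14]. Tolerating distance $\alpha$ adds $\tilde\Theta(\alpha d)$ [CJKL22]. We obtain the same rate for arbitrary features, with $\gamma^{-2}$ in place of the alphabet size. Our whitening step is a linear analogue of flattening [DK16]. One of our lower bounds uses Chebyshev moment matching, as in support size estimation [WY19].

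**Kernel Tests and Online Prediction.** Our statistic is a regularized kernel two-sample statistic [HBM07, GBR+12, HSL24]. The new point is its distribution-free analysis under a margin, together with the filter that this requires. Kong and Valiant [KV18] estimate learnability from sublinear samples under distributional assumptions. The filter combines the specialists algorithm [FSSW97], its use for groupwise guarantees [TH22], and Gaussian priors for margin classifiers [LS02].

## 3 MDL Upper Bound

The algorithm alternates between learning a mixture and testing the result on each source. The learning step is standard.

**Lemma 3.1 (Learning a mixture).** *Given $\tilde O(d/\alpha)$ samples from any mixture $\bar P$ of the sources, one can output $f$ with $\Delta(f;\bar P)\le\alpha$ with probability $1-\delta$.*

In the testing step we are given a classifier $f$, samples from one source $P$, and parameters $0\le\alpha\le\epsilon/2$. With probability $1-\delta$, the test must

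$$\text{accept if }\Delta(f;P)\le\alpha,\qquad\text{reject if }\Delta(f;P)\ge\epsilon.\tag{TSHT}$$

This is a version of the structured hypothesis testing problem of [HSJ26] with unknown noise rates and a variable tolerance. Theorem 4.4 solves it with $\tilde O(d^{2/3}/\epsilon^2+\alpha d/\epsilon^4)$ samples.

> **Algorithm 1 (MDL).** Set $\epsilon_0=\epsilon/4$, $\alpha=\epsilon_0^2/\sqrt k$ and $R=\lceil13\log_2(2k)\rceil$. Give each source weight $1$. Repeat $R$ times:
>
> 1. Learn $f$ to clean error $\alpha/8$ on the weighted mixture.
> 2. Run (TSHT) on $f$ and each source, with parameters $(\alpha,\epsilon_0)$.
> 3. Double the weight of every source that rejects.
>
> Each call has failure probability $\delta/(R(k+1))$. Output the majority vote of the $R$ classifiers.

**Theorem 3.2 (MDL upper bound).** *For any fixed $\eta<1/2$, Algorithm 1 solves (MDL) with $\tilde O\big((d\sqrt k+kd^{2/3})/\epsilon^2\big)$ samples.*

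## 4 Tolerant Structured Hypothesis Testing

### 4.1 Upper Bound

Fix $s\in\{\pm1\}$ and condition on $f(X)=s$. Put

$$U=sX,\qquad M=\mathbb 1\{Y\ne s\},\qquad t(U)=\langle w^*,U\rangle,\qquad q(U)=\mathbb E[M\mid U].$$

Then $\gamma\le|t|\le1$, and for unknown constants $q_0,q_1$,

$$q=q_0\le\eta\ \text{ where }t>0,\qquad q=q_1\ge1-\eta\ \text{ where }t<0.\tag{1}$$

The conditional clean error is $\Delta_s=\mathbb P(t(U)<0)$. We first test whether $\Delta_s$ is small. Write $\|\cdot\|_2$ for the $L^2$ norm under the law of $U$.

**Filtering.** With far fewer than $d$ samples, we cannot estimate $q$ everywhere. We can, however, estimate it wherever the unknown margin $|t|$ is large.

**Lemma 4.1 (Margin-weighted regression).** *Let $n\ge3$ and $L=\log(dn)$. From $n$ samples of $(U,M)$, without knowing $w^*$, one can construct $\hat q$ such that*

$$\mathbb E\,\|t\cdot(\hat q-q)\|_2^2\lesssim\frac{L^2}{n}\qquad\text{and}\qquad\mathbb E\,\|\hat q-q\|_2^2\lesssim\Delta_s+\frac Ln.$$

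Suppose we keep only the points where $\hat q$ is close to the overall mistake rate. If $\Delta_s$ is small, the second bound says that most points are kept. If both values in (1) are far from that rate, every kept point is badly estimated. The first bound then forces $t$ to have a small second moment on the kept points.

**Whitening.** The next lemma controls both the variance and the tolerance of our statistic.

**Lemma 4.2 (Whitening from few samples).** *Fix a set $W$ and a bounded function $r$. Let $V=\mathbb 1_W(U)U$, $\Sigma=\mathbb E[VV^\top]$ and $g=\mathbb E[r(U)V]$. For independent copies $V_1,\dots,V_m$, let $A=(I+\sum_jV_jV_j^\top)^{-1}$. Then*

$$\mathbb E\,\|A^{1/2}\Sigma A^{1/2}\|_F^2\le\frac{16}m\qquad\text{and}\qquad\mathbb E\,[g^\top Ag]\le\frac{2\|r\|_2^2}m.$$

> **Algorithm 2 (Conditional test).** The inputs are $\epsilon\le1/4$ and an integer $m$. Set
> $$\theta=\tfrac14(1-2\eta)\epsilon,\qquad n=\lceil m/\theta^2\rceil,\qquad L=\log(dn),\qquad\tau=\frac{c_1\theta^2}{dL^2}.$$
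> Every step uses fresh samples.
>
> 1. Let $\hat p$ be the mean of $M$ on $n$ samples. Reject if $\hat p>1/2$.
> 2. Construct $\hat q$ from $n$ samples, and let $W=\{u:|\hat q(u)-\hat p|\le\theta\}$. Reject if fewer than half of $n$ further samples lie in $W$.
> 3. Form the matrix $A$ of Lemma 4.2 from $m$ samples.
> 4. Let $\hat g,\hat g'$ be the means of $(M-\hat p)V$ on two sets of $n$ samples. Reject if $\hat g^\top A\hat g'>\tau$, and accept otherwise.

**Lemma 4.3.** *There are constants $c_1,c_2,C>0$ for which the following holds. If $m^{3/2}\ge CdL^2$, then with probability at least $0.9$, Algorithm 2*

- *accepts when $\Delta_s\le c_2\theta^2\min\{1,\,m/(dL^2)\}$;*
- *rejects when $\Delta_s\ge\epsilon$.*

To see where the exponents come from, take $\epsilon$ constant and ignore logarithms. For a poor classifier that reaches step 4, the statistic has mean at least $1/d$. For a good one, its mean is at most about $\Delta_s/m$, and its fluctuations are of order $m^{-3/2}$. The test works once both are below $1/d$.

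**Theorem 4.4 (TSHT upper bound).** *(TSHT) can be solved with $\tilde O\big(d^{2/3}/\epsilon^2+\alpha d/\epsilon^4\big)$ samples.*

### 4.2 Lower Bound

A *block source* is a distribution of $(z,Y)$, with $z$ in the unit ball of $\mathbb R^D$, together with a vector $v$ such that $\langle v,z\rangle\in\{0,1\}$ almost surely. Its clean label is $2\langle v,z\rangle-1$, and $Y$ has class-conditional noise with rates at most $1/4$. Its *cost* is $\|v\|^2$.

Given $k$ block sources, place them in orthogonal copies of $\mathbb R^D$, take a further orthogonal unit vector $e_0$, and set

$$X=\frac{e_0+z}{\sqrt2},\qquad w^*=\sqrt2\,\gamma\Big(2\sum_iv_i-e_0\Big).\tag{2}$$

Then $\langle w^*,X\rangle$ is $\gamma$ times the clean label. If the total cost is at most $d/16$ and $d\ge4$, then $\|w^*\|^2\le2/d+1/2\le1$, so this is a valid instance.

Two priors $\Pi_0,\Pi_1$ on block sources are *$n$-confusable* if:

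- every source from $\Pi_0$ has Bayes error at least $0.24$;
- every source from $\Pi_1$ has Bayes error at most $0.2$ and clean positive mass at least $0.05$;
- drawing a source from the prior and then $n$ samples from it gives laws within total variation $0.01$.

Below, $c>0$ is a small absolute constant and $d$ is sufficiently large.

**Lemma 4.5 (Hidden direction).** *For $n=\lfloor cd^{2/3}\rfloor$, there are $n$-confusable priors on sources with RCN. Sources from $\Pi_0$ have cost $0$, and sources from $\Pi_1$ have cost $d/32$.*

*Proof sketch.* The features are Gaussian in a random hyperplane. Under $\Pi_1$, positive examples are lifted off the hyperplane by $O(\gamma)$. This adds a rank-one term to a Wishart matrix, which amounts to shifting one $\chi^2$ variable by $O(n^2/d)$. That variable has standard deviation of order $\sqrt n$. $\square$

**Lemma 4.6 (Rare positives).** *For $a\in[d^{-1/3},1]$ and $n=\lfloor cad/\log^2d\rfloor$, there are $n$-confusable priors. Sources from $\Pi_0$ have cost at most $a^2d/32$ and clean positive mass at most $a$. Sources from $\Pi_1$ have cost at most $d/32$.*

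*Proof sketch.* Under $\Pi_1$, about $d$ light positive points carry constant mass and produce about $n^2/d$ repetitions. Under $\Pi_0$, about $n^2/d$ heavier positive points produce the same repetitions with little total mass. Mislabeled negative points supply the remaining positive labels. $\square$

**Theorem 4.7 (TSHT lower bound).** *For $\eta\ge1/4$, $\epsilon\le0.05$ and $\delta\le1/3$, (TSHT) requires $\Omega(d^{2/3}+\alpha d/\log^2d)$ samples.*

## 5 MDL Lower Bound

A learner need not run separate tests, so Theorem 4.7 does not by itself give an MDL lower bound. We apply the confusable priors directly. The $k-1$ harmless sources must share the norm of $w^*$, which limits each to cost $O(d/k)$.

**Lemma 5.1.** *Let $\Pi_0,\Pi_1$ be $n$-confusable, with costs at most $d/(32k)$ and $d/32$ respectively. Every learner that solves (MDL) with $\eta\ge1/4$ and $\epsilon,\delta\le0.01$ uses at least $kn/24$ samples in expectation on some instance.*

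**Theorem 5.2 (MDL lower bound).** *For $\eta\ge1/4$, $\epsilon,\delta\le0.01$ and sufficiently large $d$, (MDL) requires*

$$\Omega\Big(\frac{d\sqrt k}{\log^2d}+kd^{2/3}\Big)$$

*samples. The second term holds when every source has RCN.*

Theorems 3.2 and 5.2 prove Theorem 1.1.

**Remark (Other classes).** The $d\sqrt k$ bound uses only classifiers with at most $d$ positive points on a large finite domain. For $k\le d^{2/3}$, it therefore also applies to unions of $d$ intervals. The construction of Lemma 4.5 explains why an upper bound needs more than bounded VC dimension. Its classifiers are halfspaces inside one block of dimension $O(n)$. They form a class of VC dimension $O(n)$ that requires $\Omega(kn)$ samples.

## 6 Discussion

For large-margin classifiers, unknown noise rates reduce the value of collaboration without eliminating it. At constant accuracy, the cost per source falls from $d$ as $d/\sqrt k$ and levels off at $d^{2/3}$ once $k\ge d^{2/3}$. The optimal learner trains more accurately than the task requires, because its remaining errors would otherwise obscure the sources it has missed.

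**Future Directions.**

1. **Small $\epsilon$.** Our bounds match in $k$ and $d$ at fixed accuracy. We do not determine the optimal dependence on $\epsilon$.
2. **Symmetric noise.** Under RCN, the bounds match for $k\ge d^{2/3}$. The $d\sqrt k$ lower bound uses unequal flip rates, so the RCN rate for smaller $k$ remains open.
3. **Computation.** Whitening and the final statistic take polynomial time. We do not have efficient implementations of the filter or of the learning step at these sample sizes.

## A Standard Facts

**(F1) Learning with bounded noise** [MN06, BBL05]. Suppose that a class of VC dimension $v$ contains a classifier whose pointwise error is at most $\eta<1/2$. Empirical risk minimization on $O((v\log(2/\alpha)+\log(1/\delta))/\alpha)$ samples disagrees with that classifier on mass at most $\alpha$, with probability $1-\delta$.

**(F2) Random projection** [AV99]. Let $G$ have $v$ rows of independent $N(0,1/v)$ entries. For $w,x$ in the unit ball and $\gamma\le1$,

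$$\mathbb P\big(|\langle Gw,Gx\rangle-\langle w,x\rangle|\ge\gamma\big)\le4e^{-\Omega(v\gamma^2)}.$$

**(F3) Wishart matrices** [Mui82, Section 3.2]. Let $\Gamma$ be the Gram matrix of $n\le D$ independent standard Gaussian vectors in $\mathbb R^D$. Its law is invariant under orthogonal conjugation. Partition it into blocks of sizes $1$ and $n-1$. Then $\Gamma_{11}-\Gamma_{12}\Gamma_{22}^{-1}\Gamma_{21}$ has law $\chi^2_{D-n+1}$ and is independent of $(\Gamma_{12},\Gamma_{22})$.

**(F4) Extrapolation.** Let $J\ge2$ and $x_0\in[0,b]$. There is a signed measure $\sigma$ on $[b/J^2,b]$, of total variation norm at most $9$, such that $\int p\,\mathrm d\sigma=p(x_0)$ for all polynomials of degree at most $J$.

Indeed, if $|p|\le1$ on that interval, the extremal property of the Chebyshev polynomial $T_J$ gives

$$|p(x_0)|\le T_J\Big(\frac{J^2+1}{J^2-1}\Big)\le\Big(\frac{J+1}{J-1}\Big)^J\le9.$$

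The Hahn–Banach and Riesz theorems then give $\sigma$.

## B Proofs of Section 3

### B.1 Proof of Lemma 3.1

The mixture has margin $\gamma$ and pointwise noise at most $\eta$. Draw $G$ as in (F2), and minimize the empirical error over the classifiers $x\mapsto\operatorname{sign}\langle w,Gx\rangle$. Use the number $n$ of samples that (F1) requires for accuracy $\alpha/2$ and failure probability $\delta/3$.

Let $f'(x)=\operatorname{sign}\langle Gw^*,Gx\rangle$. By (F2), $\mathbb E\,\bar P(f'\ne f^*)\le\xi:=4e^{-\Omega(v/d)}$. We can choose $v=O(d\log(2d/(\alpha\delta)))$ so that $n\xi\le\delta/3$ and $2\xi/\alpha\le\delta/3$. With probability at least $1-2\delta/3$, the classifier $f'$ then agrees with $f^*$ on the whole sample and has clean error at most $\alpha/2$.

Given $G$, the modified labels $Yf^*(X)f'(X)$ have noise at most $\eta$ around $f'$, so (F1) applies to them. On the event above, they equal the observed labels. A union bound and the triangle inequality finish the proof. $\square$

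### B.2 Proof of Theorem 3.2

Assume that every call succeeds, which has probability at least $1-\delta$. By Markov's inequality, the sources with clean error above $\alpha$ carry at most $1/8$ of the weight in each round. All other sources accept. The total weight thus grows by a factor of at most $9/8$ per round, and each source rejects at most

$$\log_2k+R\log_2(9/8)\le R/4$$

times.

Fix a source. Every classifier that it accepts has clean error below $\epsilon_0$. Wherever the majority vote differs from $f^*$, at least $R/4$ accepted classifiers do too. By Markov's inequality, the vote has clean error at most $4\epsilon_0=\epsilon$.

By Lemma 3.1 and Theorem 4.4, the number of samples is

$$\tilde O\Big(\frac d\alpha+\frac{kd^{2/3}}{\epsilon^2}+\frac{k\alpha d}{\epsilon^4}\Big)=\tilde O\Big(\frac{d\sqrt k+kd^{2/3}}{\epsilon^2}\Big).\qquad\square$$

## C Proofs of Section 4

### C.1 Proof of Lemma 4.1

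**The estimator.** A *specialist* is a pair $(H,y)$ that predicts $y\in[0,1]$ on the set $H$. Let $\Lambda=\{2^{-l}:0\le l\le\lceil\log_2(1/\gamma)\rceil\}$. Define a prior $\pi$ on specialists as follows. Draw $y$ uniformly from $\{0,1/n,\dots,1\}$, and independently draw $\lambda$ uniformly from $\Lambda\cup\{0\}$. If $\lambda=0$, let $H$ be the whole ball. Otherwise let

$$H=\{u:\langle v,u\rangle>\lambda/2\},\qquad v\sim N(0,\sigma_\lambda^2I),\qquad\sigma_\lambda^2=\frac{\lambda^2}{8\log n}.$$

Starting from $R_0=0$, define for $j=1,\dots,n$

$$\phi_j(u)=\frac{\int y\,\mathbb 1_H(u)\,e^{R_{j-1}/2}\,\mathrm d\pi}{\int\mathbb 1_H(u)\,e^{R_{j-1}/2}\,\mathrm d\pi},$$

$$R_j(H,y)=R_{j-1}(H,y)+\mathbb 1_H(U_j)\big[(\phi_j(U_j)-M_j)^2-(y-M_j)^2\big].$$

The estimator is $\hat q=\frac1n\sum_j\phi_j$.

**A regret bound.** The map $y\mapsto e^{-(y-M_j)^2/2}$ is concave on $[0,1]$. By Jensen's inequality, step $j$ does not increase the weight of the specialists with $U_j\in H$. The other weights are unchanged. Hence $\int e^{R_n/2}\,\mathrm d\pi\le1$.

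The variational formula for relative entropy now gives $\int R_n\,\mathrm dQ\le2\operatorname{KL}(Q\|\pi)$ for every $Q$. Let $Q$ be fixed independently of the sample and supported on one value $y$, and put $\psi(u)=Q(u\in H)$. Since $\phi_j$ is independent of $(U_j,M_j)$, taking expectations and using convexity gives

$$\mathbb E\,\|\sqrt\psi\,(\hat q-q)\|_2^2\le\|\sqrt\psi\,(y-q)\|_2^2+\frac{2\operatorname{KL}(Q\|\pi)}n.\tag{3}$$

**The second bound.** Take $\lambda=0$ and the grid value $y$ nearest to $q_0$. Then $\psi=1$, $\|y-q\|_2^2\le\Delta_s+n^{-2}$ and $\operatorname{KL}(Q\|\pi)\lesssim L$. The bound follows from (3).

**The first bound.** Fix $\lambda\in\Lambda$. Let $Q$ draw $v\sim N(w^*,\sigma_\lambda^2I)$, with $y$ nearest to $q_0$. Then

$$\operatorname{KL}(Q\|\pi)\le\frac{4\log n}{\lambda^2}+\log(n+1)+\log(|\Lambda|+1)\lesssim\frac L{\lambda^2}.$$

Where $t\ge\lambda$, we have $\psi\ge1/2$. Where $t<0$, we have $\psi\le e^{-\lambda^2/(8\sigma_\lambda^2)}=1/n$. Where $t>0$, we have $|y-q|\le1/n$. Thus (3) yields

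$$\mathbb E\,\|\mathbb 1\{t\ge\lambda\}(\hat q-q)\|_2^2\lesssim\frac L{n\lambda^2}.$$

Using $-w^*$ and $q_1$ gives the same bound on $\{t\le-\lambda\}$. Finally,

$$t^2\le4\sum_{\lambda\in\Lambda}\lambda^2\,\mathbb 1\{|t|\ge\lambda\},$$

and $|\Lambda|\lesssim L$. Summing over $\lambda$ proves the claim. $\square$

### C.2 Proof of Lemma 4.2

Draw two more copies $V_{m+1},V_{m+2}$. Let $K$ be the $2\times2$ matrix with entries $K_{jl}=V_{m+j}^\top AV_{m+l}$. The first quantity to be bounded equals $\mathbb E K_{12}^2$.

Let $\mathbf V$ have all $m+2$ vectors as columns, and put $H=\mathbf V^\top(I+\mathbf V\mathbf V^\top)^{-1}\mathbf V$. The eigenvalues of $H$ lie in $[0,1]$, so $\sum_{j,l}H_{jl}^2\le m+2$. By exchangeability,

$$\mathbb E H_{m+1,m+2}^2\le\frac1{m+1}.$$

The Woodbury identity shows that the last $2\times2$ block of $H$ is $I-(I+K)^{-1}$. Hence $H_{m+1,m+2}=K_{12}/\det(I+K)$. Since $A\preceq I$, we have $\det(I+K)\le(1+K_{11})(1+K_{22})\le4$. This proves the first bound.

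For the second, use the identity

$$g^\top Ag=\min_{\beta\in\mathbb R^m}\Big\{\Big\|g-\sum_{j\le m}\beta_jV_j\Big\|^2+\|\beta\|^2\Big\}.$$

Take $\beta_j=r(U_j)/m$. The sum is then an empirical mean with expectation $g$, and each of the two terms has expectation at most $\|r\|_2^2/m$. $\square$

### C.3 Proof of Lemma 4.3

We fix $c_1$ first, and then take $C$ large and $c_2$ small. The assumption on $m$ gives

$$m\ge C^{2/3}L,\qquad\frac1{n\sqrt m}\le\frac{\theta^2}{m^{3/2}}\le\frac\tau{c_1C}.\tag{4}$$

For the analysis, imagine that all four steps are always carried out. Define

$$r=q-\hat p,\qquad g=\mathbb E[r(U)V],\qquad\mu=g^\top Ag,\qquad F=\|A^{1/2}\Sigma A^{1/2}\|_F,\qquad S=\hat g^\top A\hat g'.$$

**Concentration.** Condition on steps 1–3. The covariance $\Xi$ of $(M-\hat p)A^{1/2}V$ satisfies $0\preceq\Xi\preceq A^{1/2}\Sigma A^{1/2}$. The statistic $S$ has mean $\mu$ and variance

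$$\frac{2g^\top A^{1/2}\Xi A^{1/2}g}n+\frac{\|\Xi\|_F^2}{n^2}\le\frac{2\mu F}n+\frac{F^2}{n^2}.$$

By Chebyshev's inequality, with probability $0.99$,

$$|S-\mu|\le10\sqrt{2\mu F/n}+10F/n\le\mu/2+110F/n.$$

By Lemma 4.2, $F\le40/\sqrt m$ with probability $0.99$. Also, $|\hat p-\mathbb EM|\le5/\sqrt n$ with probability $0.99$. By (4), with probability $0.97$,

$$|\hat p-\mathbb EM|\le\frac5{\sqrt n}\le\theta,\qquad|S-\mu|\le\frac\mu2+\frac\tau4.\tag{5}$$

Assume (5). Each case below excludes three further events of probability at most $0.01$.

**Rejection.** Let $\Delta_s\ge\epsilon$. We may assume $\hat p\le1/2$. By (1) and (5),

$$q_1-\hat p\ge\frac{1-2\eta}2\ge3\theta,\qquad\hat p-q_0\ge(1-2\eta)\epsilon-\theta=3\theta.$$

Thus $|r|\ge3\theta$ and $rt<0$ almost surely.

If $\mathbb P(U\in W)<1/4$, step 2 rejects with probability $0.99$ by Hoeffding's inequality. Otherwise,

$$|\langle w^*,g\rangle|=\mathbb E\big[\mathbb 1_W\,|r|\,|t|\big]\ge\frac{3\theta\gamma}4.$$

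On $W$ we have $|\hat q-q|\ge2\theta$. By Lemma 4.1 and Markov's inequality, outside an event of probability $0.01$,

$$\|\mathbb 1_W\,t\|_2^2\le\frac{\|t\cdot(\hat q-q)\|_2^2}{4\theta^2}\lesssim\frac{L^2}m.$$

Given $W$, the mean of $w^{*\top}A^{-1}w^*$ is at most $1+m\|\mathbb 1_Wt\|_2^2$. Hence $w^{*\top}A^{-1}w^*\lesssim L^2$ with probability $0.99$. By Cauchy–Schwarz,

$$\mu\ge\frac{\langle w^*,g\rangle^2}{w^{*\top}A^{-1}w^*}\gtrsim\frac{\theta^2}{dL^2}.$$

The implied constant does not depend on $c_1,c_2,C$. Choose $c_1$ so that this gives $\mu\ge4\tau$. Then (5) gives $S>\tau$.

**Acceptance.** Let $\Delta_s\le c_2\theta^2\min\{1,m/(dL^2)\}$. Step 1 does not reject, because $\hat p\le\eta+\Delta_s+\theta<1/2$. Moreover,

$$\|r\|_2^2=\operatorname{Var}(q(U))+(\hat p-\mathbb EM)^2\le\Delta_s+\frac{25}n.$$

By Lemma 4.1, outside an event of probability $0.01$,

$$\mathbb P(U\notin W)\le\frac{2\|\hat q-q\|_2^2+2\|r\|_2^2}{\theta^2}\lesssim\frac{\Delta_s}{\theta^2}+\frac Lm.$$

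This probability is at most $1/4$ for small $c_2$ and large $C$. Step 2 then passes with probability $0.99$. Finally, Lemma 4.2 gives, with probability $0.99$,

$$\mu\le\frac{200}m\Big(\Delta_s+\frac{25}n\Big)\le\Big(\frac{200c_2}{c_1}+\frac{5000}{c_1C}\Big)\tau\le\frac\tau2.$$

By (5), $S\le\tau$, and the test accepts. $\square$

### C.4 Proof of Theorem 4.4

Let $c_3$ be a small constant. If $\alpha>c_3\epsilon^2$, use Lemma 3.1 to learn $f'$ with clean error at most $\epsilon/8$. Then $P(f\ne f')$ is at most $5\epsilon/8$ in the accepting case and at least $7\epsilon/8$ in the rejecting case. These can be distinguished with $O(\log(1/\delta)/\epsilon)$ samples. The total is $\tilde O(d/\epsilon)$, which is within the claimed bound.

Now let $\alpha\le c_3\epsilon^2$, and put $\pi_s=P(f(X)=s)$. With $O(\epsilon^{-2})$ samples, obtain empirical estimates $\hat\pi_s$ that are within $\epsilon/8$ with probability $0.99$. Ignore any side with $\hat\pi_s<\epsilon/4$. Such a side has $\pi_s<\epsilon/2$.

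On each remaining side, $\hat\pi_s/2\le\pi_s\le2\hat\pi_s$. Run Algorithm 2 there with accuracy $\epsilon_s=\epsilon/(16\hat\pi_s)\le1/4$, and reject if either run rejects. The corresponding parameter $\theta_s$ satisfies $\pi_s\theta_s^2\gtrsim\epsilon^2$. For small $c_3$, we can therefore choose $m=\tilde O(d^{2/3}+\alpha d/\epsilon^2)$ so that

$$m^{3/2}\ge CdL^2,\qquad\frac\alpha{\pi_s}\le c_2\theta_s^2\min\Big\{1,\frac m{dL^2}\Big\}.$$

If $\Delta(f;P)\le\alpha$, then $\Delta_s\le\alpha/\pi_s$, so each run accepts with probability $0.9$. If $\Delta(f;P)\ge\epsilon$, some side has $\pi_s\Delta_s\ge\epsilon/2$. That side is not ignored and has $\Delta_s\ge\epsilon_s$, so its run rejects with probability $0.9$.

Each run needs $O(m/\theta_s^2)$ conditional samples. With probability $0.99$, these are found among $O(m/(\pi_s\theta_s^2))=O(m/\epsilon^2)$ samples from $P$. If they are not, answer arbitrarily. The test is correct with probability at least $3/4$. A majority over $O(\log(1/\delta))$ repetitions finishes the proof. $\square$

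### C.5 Proof of Lemma 4.5

Let $\beta=\sqrt{32/d}$. Under both priors, draw a uniformly random unit vector $u\in\mathbb R^{2n+1}$. An example has $Y=+1$ with probability $1/4$, and

$$z=\beta Bu+\frac\xi{\sqrt{8n}}.$$

Here $\xi$ is an independent standard Gaussian in $u^\perp$, conditioned on $\|\xi\|^2\le4n$. Thus $\|z\|^2\le32/d+1/2\le1$.

- Under $\Pi_0$, take $B=0$ and $v=0$. All clean labels are negative, and the source has RCN of rate $1/4$.
- Under $\Pi_1$, take $B=\mathbb 1\{Y=+1\}$ and $v=u/\beta$. The source is noiseless, with cost $d/32$ and clean positive mass $1/4$.

It remains to bound the total variation distance. Dropping the conditioning on $\xi$ changes each law of $n$ samples by $ne^{-\Omega(n)}$. The labels have the same law under both priors, so condition on them. The laws of $(z_1,\dots,z_n)$ are then invariant under a common orthogonal transformation. They can therefore be generated from the Gram matrix by the same randomized map.

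After scaling by $8n$, the Gram matrix is $\Gamma$ under $\Pi_0$ and $\Gamma+\rho\rho^\top$ under $\Pi_1$. Here $\Gamma$ is as in (F3), with $D=2n$, and the fixed vector $\rho=\sqrt{8n}\,\beta(B_j)_{j\le n}$ satisfies $\|\rho\|^2\le256n^2/d$.

By orthogonal invariance, we may take $\rho$ along the first coordinate. Adding $\rho\rho^\top$ then shifts the Schur complement in (F3) by $\|\rho\|^2$ and leaves $(\Gamma_{12},\Gamma_{22})$ unchanged. The $\chi^2_{n+1}$ density is unimodal with maximum $O(n^{-1/2})$. The shift therefore changes its law by

$$O\big(\|\rho\|^2/\sqrt n\big)=O(n^{3/2}/d)=O(c^{3/2})$$

in total variation. The total is below $0.01$ for small $c$ and large $d$. $\square$

### C.6 Proof of Lemma 4.6

**Matching moments.** Set

$$d_1=\frac d{128},\qquad x_0=\frac1{3d_1},\qquad b=\frac1{4n},\qquad J=\lceil\log_2(4000n)\rceil.$$

For small $c$, we have $x_0\le b$. Let $\sigma=\sigma^+-\sigma^-$ be the measure from (F4), and define

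$$\nu_0=\frac{d_1x_0^2}{x^2}\,\sigma^+,\qquad\nu_1=d_1\delta_{x_0}+\frac{d_1x_0^2}{x^2}\,\sigma^-.$$

Applying (F4) to $x^{r-2}$ gives

$$\int x^r\,\mathrm d\nu_0=\int x^r\,\mathrm d\nu_1\qquad(2\le r\le J+2).\tag{6}$$

For $\ell\in\{0,1\}$, draw a Poisson process of intensity $\nu_\ell$. Each of its points $x$ is an *atom* of weight $x$. Atoms from the term $d_1\delta_{x_0}$ are *light*, and the others are *heavy*. Since $d_1x_0^2=1/(9d_1)$ and $J=O(\log d)$, the expected number and expected total weight of the heavy atoms are at most

$$\frac{J^4}{d_1b^2}=O(c^2a^2d)\qquad\text{and}\qquad\frac{J^2}{d_1b}=O(ca).\tag{7}$$

Add a *background* of deterministic weight $1-\int x\,\mathrm d\nu_\ell\in[1/2,1]$.

For small $c$ and large $d$, the following hold together with probability at least $0.997$:

- there are at most $a^2d/64$ heavy atoms;
- their total weight is at most $a/100$;
- if $\ell=1$, the number of light atoms is between $3d_1/4$ and $2d_1$.

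The first two follow from (7) and Markov's inequality, and the third from Chebyshev's inequality. Condition on these events.

**The sources.** Assign the atoms to uniformly random distinct basis vectors of $\mathbb R^D$, for a sufficiently large $D$. Spread the background uniformly over the remaining basis vectors.

An example has $Y=+1$ with probability $1/4$. In that case, $z$ is drawn from the atoms and the background in proportion to their weights. Otherwise, $z$ is drawn from the background. Let $v$ be the indicator vector of the atoms, and let $\omega$ be their share of the total weight.

Atoms are always labeled $+1$. Every background point is labeled $+1$ with probability $(1-\omega)/(4-\omega)\le1/4$. This is a block source with Bayes error $(1-\omega)/4$ and clean positive mass $\omega/4$. Its cost is the number of atoms.

For $\ell=0$, we have $\omega\le a/50$, and the cost is at most $a^2d/64$. For $\ell=1$, the atoms weigh at least $1/4$, so $\omega\ge1/5$, and the cost is at most $2d_1+d/64=d/32$. Only the total variation bound remains.

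**Indistinguishability.** By symmetry, the law of the sample is determined by the labels and the pattern of repeated features. Background draws repeat with probability $O(n^2/D)$, which we make at most $10^{-4}$ under each prior. We may thus treat every background draw as a new point. Dropping the conditioning above costs at most $0.006$ in total.

The labels have the same law under both priors, and examples labeled $-1$ never repeat. It therefore suffices to compare the repetition patterns of $n$ draws from the normalized weights.

Take instead a Poisson number of draws, with mean $4n$ times the total weight. That mean is at least $2n$, and $n\to\infty$ with $d$. Hence there are at least $n$ draws with probability $1-o(1)$, and we can keep the first $n$.

By exchangeability, the law of the repetition pattern is determined by the counts $\Phi_j$ of points seen exactly $j\ge1$ times. By Poisson marking, these counts are independent Poisson variables. Writing $m_{\ell,r}=\int(x/b)^r\,\mathrm d\nu_\ell$, their means are

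$$\int e^{-x/b}\frac{(x/b)^j}{j!}\,\mathrm d\nu_\ell+\mathbb 1\{j=1\}(4n-m_{\ell,1})=4n\,\mathbb 1\{j=1\}+\sum_{r\ge\max\{j,2\}}(-1)^{r-j}\binom rj\frac{m_{\ell,r}}{r!}.$$

All atom weights are at most $b$, so $0\le m_{\ell,r}\le m_{\ell,1}\le4n$. The total variation distance between two Poisson laws is at most the difference of their means. By (6), the two laws of $(\Phi_j)_j$ are therefore within

$$4n\sum_{r>J+2}\frac{2^r}{r!}\le4n\,2^{-J}\le0.001.$$

Here we used $2^r/r!\le2^{-r}$ for $r\ge9$. The errors sum to less than $0.01$. $\square$

### C.7 Proof of Theorem 4.7

Embed one block source by (2), and test the classifier $f\equiv-1$. Its clean error is the clean positive mass. A correct test must therefore distinguish the two priors of Lemma 4.5, which gives $\Omega(d^{2/3})$. If $\alpha\ge d^{-1/3}$, it must also distinguish those of Lemma 4.6 with $a=\alpha$, which gives $\Omega(\alpha d/\log^2d)$. For smaller $\alpha$, the first bound dominates. $\square$

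## D Proofs of Section 5

### D.1 Proof of Lemma 5.1

Under $\mathbb P_0$, draw all $k$ block sources independently from $\Pi_0$. Under $\mathbb P_i$, draw source $i$ from $\Pi_1$ instead. The total cost is always at most $d/16$, so (2) gives valid instances.

Generate the sample stream of each source in advance, and let $T_i$ be the number of samples that the learner reads from stream $i$. Let $G_i$ be the event that $T_i<n$ and $\hat f_i$ misclassifies the $n$th sample of that stream.

This event depends on stream $i$ only through its first $n$ samples. The other streams are independent of it and have the same law under $\mathbb P_0$ and $\mathbb P_i$. Hence $|\mathbb P_0(G_i)-\mathbb P_i(G_i)|\le0.01$.

Given the sources, an unread sample is independent of the learner's run. No classifier beats the Bayes error, so

$$\mathbb P_0(G_i)\ge0.24\,\mathbb P_0(T_i<n).$$

Correctness of the learner gives $\mathbb P_i(G_i)\le0.2+\epsilon+\delta\le0.22$. Therefore $\mathbb P_0(T_i<n)\le23/24$, and $\mathbb E_0T_i\ge n/24$. Summing over $i$ proves the lemma. $\square$

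### D.2 Proof of Theorem 5.2

Lemmas 4.5 and 5.1 give $\Omega(kd^{2/3})$ using only RCN. If $k\le d^{2/3}$, apply Lemma 4.6 with $a=k^{-1/2}$. The sources from $\Pi_0$ then have cost at most $d/(32k)$, so Lemma 5.1 gives $\Omega(d\sqrt k/\log^2d)$. If $k>d^{2/3}$, then $kd^{2/3}\ge d\sqrt k$, and the first bound suffices. $\square$
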